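# Exact convergence ratios for critical algebraic Riccati equations: Newton's method with short steps, and the best rate with full steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with step length $t$ for the maximal solution of a solvable, stabilizable algebraic Riccati equation with positive semidefinite quadratic coefficient. The closed-loop matrix has eigenvalues on the imaginary axis, with arbitrary Jordan structure and largest block size $p$. If $t$ is below a threshold depending only on the order of the equation, we prove that the error decreases with exact ratio $(1-t/2)^{1/p}$ from every stabilizing initial guess with positive semidefinite residual. For $t=1$ we prove that $2^{-1/p}$ is the best rate for every such equation: no stabilizing initial guess gives faster convergence, and some give exactly this ratio. Whether all of them do remains open. An example shows that the formula can fail for $t=7/4$.

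## 1. Introduction and review

Consider the equation

$$\mathcal R(X)=XDX-XA-A^TX-C=0, \tag{1.1}$$

where $A,C,D\in\mathbb R^{n\times n}$ and $C,D,X$ are symmetric. We assume throughout that $D\ge0$, that $(A,D)$ is stabilizable, and that $\mathcal R(X)\le0$ has a symmetric solution. Write $A_X=A-DX$, and call $X$ *stabilizing* if $A_X$ is stable. The Fréchet derivative is $\mathcal R'_X(S)=-(SA_X+A_X^TS)$, and Newton's method with step length $t$ is

$$X_{k+1}=X_k-t\Delta_k,\qquad \Delta_k=(\mathcal R'_{X_k})^{-1}\mathcal R(X_k). \tag{1.2}$$

**Theorem 1.1** (cf. [8], [10, Chapter 9]). *Equation (1.1) has a maximal symmetric solution $X_+$. It is the only symmetric solution for which the spectrum of $A_X$ lies in the closed left half-plane. If $t=1$ and $X_0$ is stabilizing, then every $X_k$ is stabilizing and $X_k\to X_+$.*

Put $A_+=A-DX_+$. The equation is *critical* if $A_+$ has an eigenvalue on the imaginary axis, in which case $\mathcal R'_{X_+}$ is singular. We consider only critical equations. The Jordan blocks belonging to imaginary eigenvalues are also called critical, and $p$ denotes their largest size.

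**Theorem 1.2** (Guo and Lancaster [6]). *If $p=1$, $t=1$ and $X_0$ is stabilizing, then the convergence is either quadratic or linear with ratio $\frac12$.*

Guo and Lancaster used this result to justify a final step of double length. For an equation with one nilpotent block of size $n$ they observed the ratio $2^{-1/n}$ numerically, and for $n=2$ they exhibited sequences having that ratio. The discrete-time equation is treated in [5], and the ratios $2^{-1/2}$ and $2^{-1/5}$ are reported in [9] for blocks of sizes 2 and 5.

For $p\ge2$ the kernel and range of $\mathcal R'_{X_+}$ intersect nontrivially [6, Theorem 2.1], and the local theory of singular roots used in [6] (see also [2]) does not apply. Newton's method can behave erratically at irregular singularities [4]. We know of no published proof of the ratio for general Jordan structures.

Call $X$ *admissible* if it is stabilizing and $\mathcal R(X)\ge0$. One full Newton step takes any stabilizing matrix to an admissible one. Our subject is the expansion

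$$X_k-X_+=\rho^k\big(V+O(\theta^k)\big),\qquad \rho=(1-t/2)^{1/p},\quad V\ne0,\quad 0<\theta<1. \tag{1.3}$$

It implies that $\|X_{k+1}-X_+\|/\|X_k-X_+\|\to\rho$ in every norm. We prove three results, with no restriction on the number, sizes or positions of the critical blocks.

1. For $0<t\le1$ and every admissible $X_0$, the error is at least a constant multiple of $\rho^k$ (Theorem 2.4). In particular, the quadratic alternative in Theorem 1.2 never occurs.
2. For $0<t\le t_0(n)$, the expansion (1.3) holds for every admissible $X_0$ (Theorem 2.6).
3. For $t=1$, every critical equation has an admissible $X_0$ for which (1.3) holds (Theorem 3.1).

We do not prove (1.3) for $t=1$ and all initial guesses, so the full statement suggested by the experiments in [6] remains open. The threshold $t_0(n)$ given by our proof is small.

The main difficulty is uniformity. Blocks of different sizes converge on different scales, and an initial guess can separate blocks of equal size by an arbitrarily large factor. We rescale the Jordan chains much as in eigenvalue perturbation theory [12], using matrices read off from the current residual. The following result then gives estimates that are independent of the scales. Here $\|\cdot\|_\infty$ is the supremum of the spectral norm on the imaginary axis, and adjoints are taken pointwise.

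**Theorem 1.3** (cf. [3]). *Let $F$ and $F_1$ be stable proper rational matrix functions, with $F$ strictly proper and of McMillan degree at most $n$. Then $\|F\|_\infty\le2n\|F+F_1^*\|_\infty$.*

Indeed, $\|F\|_\infty$ is at most twice the sum of the Hankel singular values of $F$ [3, Section 9], and none of these exceeds $\|F+F_1^*\|_\infty$.

## 2. Analysis of the iteration for arbitrary elementary divisors

In this section $0<t\le1$ and $\lambda=(1-t/2)^2$. Write $D=BB^T$, $E=X-X_+$, $E_k=X_k-X_+$ and $\mathcal R_k=\mathcal R(X_k)$. Then

$$\mathcal R(X)=EDE-EA_+-A_+^TE,\qquad \mathcal R'_X(E)=\mathcal R(X)+EDE. \tag{2.1}$$

If $\Delta$ is the Newton correction at $X$, Taylor's formula gives (cf. [1])

$$\mathcal R(X-t\Delta)=(1-t)\mathcal R(X)+t^2\Delta D\Delta. \tag{2.2}$$

Constants written $c_n$, or implied by $O_n$, depend only on $n$. Other constants, and the meaning of "large $k$", may depend on the equation, on $t$ and on $X_0$.

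**Lemma 2.1.** *If $X$ is admissible, then $0\le\Delta\le E$ and $X-t\Delta$ is admissible. If $X_0$ is admissible, then $X_k$ decreases to $X_+$.*

*Proof.* Since $A_X$ is stable, $(\mathcal R'_X)^{-1}$ preserves order, and (2.1) gives $0\le\Delta\le E$. Let $X'=X-\tau\Delta$ with $0\le\tau\le1$. By (2.2), $\mathcal R(X')\ge0$.

If $A_{X'}x=i\omega x$ with $\omega$ real, the second identity in (2.1) gives $x^*\mathcal R(X')x=0$. Then $\tau D\Delta x=0$, so $A_Xx=i\omega x$ and $x=0$. By continuity in $\tau$, $X'$ is stabilizing.

Thus $X_k$ decreases to a limit $X\ge X_+$. Since $t\mathcal R_k=\mathcal R'_{X_k}(X_k-X_{k+1})\to0$, the limit solves (1.1) and equals $X_+$. □

We call complex vectors $(x,u)$ a *pair at frequency* $\omega\in\mathbb R$ if $i\omega x=A_+x+Bu$. The first identity below is a form of Kalman's return difference identity [7].

**Lemma 2.2.** *Let $X$ be admissible, let $(x,u)$ be a pair, and put $v=u+B^TEx$. Then*

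$$|v|^2=|u|^2+x^*\mathcal R(X)x,\qquad 2\operatorname{Re}v^*B^T\Delta x=x^*\mathcal R(X)x,\qquad |B^T\Delta x|\le2n|v|. \tag{2.3}$$

*Proof.* For the first identity, insert $A_+x=i\omega x-Bu$ in (2.1). For the second, insert $A_Xx=i\omega x-Bv$ in $\mathcal R'_X(\Delta)=\mathcal R(X)$.

Every $v$ arises from the pair with $x=(i\omega-A_X)^{-1}Bv$. Hence $F(s)=B^T\Delta(s-A_X)^{-1}B$ satisfies $0\le F+F^*\le I$ on the imaginary axis. Apply Theorem 1.3. □

If $x\ne0$ and $A_+x=i\omega x$, then $(x,0)$ is a pair. Hence $x^*\mathcal R_kx=|B^TE_kx|^2$, and this is positive because $X_k$ is stabilizing. By (2.3),

$$\tfrac14x^*\mathcal R_kx\le|B^T\Delta_kx|^2\le4n^2x^*\mathcal R_kx.$$

For such $x$, (2.2) therefore gives

$$\lambda\,x^*\mathcal R_kx\le x^*\mathcal R_{k+1}x\le\lambda(1+16n^2t^2)\,x^*\mathcal R_kx. \tag{2.4}$$

**Lemma 2.3.** *Let $X_0$ be admissible. Uniformly for unit vectors $x$ in the stable invariant subspace of $A_+$,*

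$$x^*\mathcal R_kx=O(\lambda^k),\qquad |B^TE_kx|^2+|B^T\Delta_kx|^2=O(\lambda^k\|E_k\|).$$

*Proof.* Let $\sigma_k$ be the maximum of $x^*\mathcal R_kx$ over these vectors. Integrating (2.1) along $e^{\tau A_+}x$, $\tau\ge0$, gives $x^*E_kx\le c\sigma_k$. Since $0\le\Delta_k\le E_k$, both squares in the statement are at most $c\|D\|\|E_k\|\sigma_k$. By (2.2), $\sigma_{k+1}\le(1-t+o(1))\sigma_k\le\lambda\sigma_k$ for large $k$. □

**Theorem 2.4.** *Let $0<t\le1$ and let $X_0$ be admissible. Then $\|X_k-X_+\|\ge c(1-t/2)^{k/p}$ for some $c>0$ and all $k$. For $t=1$ this holds for every stabilizing $X_0$.*

*Proof.* Choose $\omega$ and $z$ such that $x=(A_+-i\omega)^{p-1}z$ is an eigenvector for $i\omega$. Let $X$ be admissible and put $\mu=\|D\|\|E\|>0$. By (2.1), $EA_++A_+^TE\le EDE\le\mu E$. The vector polynomial

$$\tau\mapsto E^{1/2}e^{\tau(A_+-i\omega)}z$$

is therefore bounded by $c\|E\|^{1/2}$ on $[0,1/\mu]$. It has degree at most $p-1$, and its coefficient of $\tau^{p-1}$ is $E^{1/2}x/(p-1)!$. Rescaling the interval gives $|E^{1/2}x|\le c\mu^{p-1}\|E\|^{1/2}$, and hence $|B^TEx|\le c\|E\|^p$.

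On the other hand, $|B^TE_kx|\ge(1-t/2)^k|B^TE_0x|>0$ by (2.4). This proves the first assertion. For the second, start from the admissible matrix $X_1$. □

We next construct self-similar sequences for a single block. Let $N_d$ be the upper shift of order $d$, and let

$$\mathcal K_d=\{Y\in\mathbb R^{d\times d}: Y\ge0,\ Y_{11}=1\},\qquad \mathcal K_d^0=\{Y\in\mathcal K_d:\|Y-e_1e_1^T\|_F\le1\}.$$

The pair $(N_d,e_d)$ is controllable, and $(Y,N_d)$ is observable for $Y\in\mathcal K_d$. By the standard theory [10], the equation

$$Pe_de_d^TP-PN_d-N_d^TP=Y \tag{2.5}$$

has a unique stabilizing solution $P$, which is positive definite and continuous in $Y$.

Regard $P$ as an admissible matrix for (1.1) with $A=N_d$, $B=e_d$ and $C=0$, so that $X_+=0$. Let $H$ be its Newton correction, and put $a=e_d^TP$ and $g=e_d^TH$. Applying (2.3) to $(e_1,0)$ gives $a_1^2=1$ and $2a_1g_1=1$, so $g_1^2=\frac14$. Define

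$$\rho_d=(1-t/2)^{1/d},\qquad \Theta_d=\operatorname{diag}(\rho_d^{-d},\dots,\rho_d^{-1}),$$

$$\mathcal T(Y)=\Theta_d\big((1-t)Y+t^2g^Tg\big)\Theta_d.$$

Then $\mathcal T$ maps $\mathcal K_d$ continuously into itself.

**Lemma 2.5.** *There is a $t_1(d)>0$ such that $\mathcal T$ has a fixed point in $\mathcal K_d^0$ for $0<t\le t_1(d)$. For $t=1$ it has a fixed point in $\mathcal K_d$. At any fixed point,*

$$P-tH=\rho_d^{-1}\Theta_d^{-1}P\Theta_d^{-1}. \tag{2.6}$$

*Proof.* The map $Y\mapsto\Theta_dY\Theta_d$ multiplies the $(l,l')$ entry by $\lambda^{-1}\rho_d^{l+l'-2}$. Also $1-t\le\lambda$ and $\rho_d\le1-t/(2d)$. On the compact convex set $\mathcal K_d^0$ we therefore have

$$\|\mathcal T(Y)-e_1e_1^T\|_F\le1-\frac t{2d}+4t^2\max_{\mathcal K_d^0}|g|^2.$$

For small $t$ this is at most 1, and Brouwer's theorem applies.

Now let $t=1$. We claim that the solutions in $\mathcal K_d$ of

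$$Y=(1-\sigma)e_1e_1^T+\sigma\mathcal T(Y),\qquad0\le\sigma\le1, \tag{2.7}$$

form a bounded set. Put $f(s)=s^d+\sum a_ls^{l-1}$ and $h(s)=\sum g_ls^{l-1}$. Apply (2.3) with $s=i\omega$, $x=(1,s,\dots,s^{d-1})^T$ and $u=s^d$. Together with (2.7), this gives

$$|h(s)|\le2d|f(s)|,\qquad 2\operatorname{Re}h(s)\overline{f(s)}=|f(s)|^2-\omega^{2d}=1-\sigma+4\sigma|h(\rho_ds)|^2. \tag{2.8}$$

Along an unbounded sequence of solutions, $g$ is unbounded, and then so is $a$. We may thus assume that $\mu=\max_l|a_l|^{1/(d+1-l)}\to\infty$. Replace $f,h$ by $\mu^{-d}f(\mu s),\mu^{-d}h(\mu s)$, and pass to a subsequence on which these polynomials and $\sigma$ converge.

The limits satisfy (2.8) with the term $1-\sigma$ omitted. Moreover, $f(0)=0$ and $f\ne s^d$. Thus the lowest term of $f$ is $\alpha s^j$, with $\alpha\ne0$ and $1\le j<d$. The inequality in (2.8) shows that $h=\beta s^j+\cdots$. Comparing coefficients of $\omega^{2j}$ gives

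$$2\alpha\beta=\alpha^2=4\sigma\beta^2\rho_d^{2j}.$$

Hence $\sigma\rho_d^{2j}=1$, which is impossible. This proves the claim.

Compose $\mathcal T$ with radial retraction onto a ball about $e_1e_1^T$ whose interior contains all solutions of (2.7). By Brouwer's theorem the composition has a fixed point in $\mathcal K_d$. That point solves (2.7), so it is interior to the ball and is fixed by $\mathcal T$.

Finally, both sides of (2.6) are stabilizing and have residual $\Theta_d^{-1}Y\Theta_d^{-1}$. For the right side this follows from $\Theta_d^{-1}N_d=\rho_dN_d\Theta_d^{-1}$ and $\Theta_d^{-1}e_d=\rho_de_d$. By uniqueness, the two sides are equal. □

We choose such a fixed point $W_d$ for each $d\le n$, and denote the associated quantities by $P_d,H_d,a^{(d)},g^{(d)}$. Our main result says that, for short steps, every admissible sequence approaches a direct sum of these self-similar sequences.

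**Theorem 2.6.** *For each $n$ there is a $t_0(n)>0$ with the following property. If (1.1) is a critical equation of order $n$, $X_0$ is admissible and $0<t\le t_0(n)$, then (1.3) holds. The matrix $V$ is positive semidefinite and lies in $\operatorname{Ker}\mathcal R'_{X_+}$. Its rank is the number of critical Jordan blocks of size $p$.*

We first set up the scaling. Symmetric matrices will be regarded as Hermitian forms on $\mathbb C^n$.

Choose Jordan coordinates $x=(x_c,x_s)$ for the critical and stable parts of $A_+$. The vector $x_c$ consists of chains $x_j=(x_{j,1},\dots,x_{j,d_j})$ with eigenvalues $i\omega_j$. A pair at frequency $\omega$ satisfies

$$i(\omega-\omega_j)x_{j,l}=x_{j,l+1}+b_{j,l}u,\qquad x_{j,d_j+1}=0. \tag{2.9}$$

By stabilizability, the rows $b_j=b_{j,d_j}$ belonging to one frequency are linearly independent. The form of (2.9) is preserved if we rescale a chain. It is also preserved if we add to chain $j$ a multiple of the last $d_j$ coordinates of another chain of the same frequency and at least the same length. Applying Gram–Schmidt to the longest chains first, we may assume that *the rows $b_j$ of each frequency are orthonormal*. We take real coordinates at frequency zero and conjugate coordinates at opposite frequencies.

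Group the chains into types $\alpha=(\omega,d)$, and let $x_{\alpha,l}$ collect the $l$th coordinates of type $\alpha$. The first coordinates of the chains of one frequency form its *head*. We order them by decreasing chain length.

Let $q$ be a family of positive definite matrices, one on each head. Factor $q=L^*L$, where $L$ is block upper triangular with positive definite diagonal blocks $L_\alpha$, and put $r_\alpha=L_\alpha^{1/d}$. Define $y=\Sigma(q)x_c$ by

$$y_{\rm head}=Lx_{\rm head},\qquad y_{\alpha,l}=r_\alpha^{\,d+1-l}x_{\alpha,l}\quad(l\ge2).$$

With $\Theta=\bigoplus_j\Theta_{d_j}$ we have $\Sigma(\lambda q)=\Theta^{-1}\Sigma(q)$.

**Lemma 2.7.** *If $q\le q'\le(1+\eta)q$ with $0\le\eta\le1$, then $\Sigma(q)\Sigma(q')^{-1}=I+O_n(\eta)$.*

Let $q_k$ consist of the restrictions of $\mathcal R_k$ to the heads, that is, to the critical eigenspaces. These restrictions are positive definite and satisfy (2.4). Put $\Sigma_k=\Sigma(q_k)$. For $x=(x_c,0)$ and $y=\Sigma_kx_c$, define $Y_k,K_k,G_k$ by

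$$x^*\mathcal R_kx=y^*Y_ky,\qquad B^TE_kx=K_ky,\qquad B^T\Delta_kx=G_ky.$$

We compare them with

$$W=\bigoplus_jW_{d_j},\qquad \hat Ky=\sum_jb_j^*a^{(d_j)}y_j,\qquad \hat Gy=\sum_jb_j^*g^{(d_j)}y_j.$$

Let $[Y]$ be obtained from $Y$ by replacing with zero all entries that link different frequencies. Put $z_k=\|[Y_k]-W\|_F$.

**Lemma 2.8.** *Let $t\le1/(32n^4)$ and $t\le\min_{d\le n}t_1(d)$. There is a sequence $\epsilon_k$ tending geometrically to zero such that, for large $k$,*

$$\|K_k-\hat K\|+\|G_k^*G_k-\hat G^*\hat G\|\le c_n(z_k+\epsilon_k).$$

Both lemmas are proved in the appendix. Lemma 2.8 does not require $z_k$ to be small, which is why Theorem 2.6 holds for all admissible initial guesses.

*Proof of Theorem 2.6.* Let $t$ be as in Lemma 2.8, let $k$ be large, and put $\eta_k=z_k+\epsilon_k$. By (2.2), the critical part of $\mathcal R_{k+1}$ in the coordinates given by $\Sigma(\lambda q_k)$ is

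$$\tilde Y=\Theta\big((1-t)Y_k+t^2G_k^*G_k\big)\Theta.$$

Orthonormality gives $[\hat G^*\hat G]=\bigoplus_jg^{(d_j)T}g^{(d_j)}$. Since each $W_d$ is a fixed point, Lemma 2.8 yields

$$[\tilde Y]-W=(1-t)\Theta([Y_k]-W)\Theta+O_n(t^2\eta_k). \tag{2.10}$$

Both $[Y_k]$ and $W$ restrict to the identity on each head. Every other entry of their difference is multiplied in (2.10) by a factor at most $\rho\le1-t/(2n)$. Hence the first term on the right vanishes on the heads and has Frobenius norm at most $\rho z_k$.

On the heads, $[\tilde Y]$ equals $\lambda^{-1}L^{-*}q_{k+1}L^{-1}$, where $q_k=L^*L$. Thus (2.4) and (2.10) give

$$\lambda q_k\le q_{k+1}\le(1+\delta_k)\lambda q_k,\qquad \delta_k=t^2\min(16n^2,c_n\eta_k). \tag{2.11}$$

Now $[Y_{k+1}]=J^*[\tilde Y]J$, where $J=\Sigma(\lambda q_k)\Sigma(q_{k+1})^{-1}=I+O_n(\delta_k)$ by Lemma 2.7. Also $\|[\tilde Y]\|\le c_n(1+z_k)$ and $\delta_k(1+z_k)\le c_nt^2\eta_k$. Consequently,

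$$z_{k+1}\le\Big(1-\frac t{2n}\Big)z_k+c_nt^2(z_k+\epsilon_k).$$

Choose $t_0(n)$ to satisfy the conditions of Lemma 2.8 and also $c_nt_0\le1/(4n)$. Then $z_k\to0$ geometrically. By Lemma 2.8 and (2.11), $K_k\to\hat K$ and $\lambda^{-k}q_k\to q_\infty>0$, both geometrically.

We have $\Sigma_k=\Theta^{-k}\Sigma(\lambda^{-k}q_k)$. Moreover, $\rho^{-k}\Theta^{-k}$ tends geometrically to the projection onto the last coordinates of the chains of length $p$. Define $V$ by

$$x^*Vx=(P_p)_{pp}\sum_{\alpha=(\omega,p)}x_{\alpha,p}^*\,r_\alpha(q_\infty)\,x_{\alpha,p}.$$

Then $V\ge0$ has the stated rank, and $VA_++A_+^TV=0$. On the critical subspace, $\rho^{-k}B^TE_k\to B^TV$ geometrically. On the stable subspace, $\rho^{-k}B^TE_k=O(\|E_k\|^{1/2})$ by Lemma 2.3, since $\lambda^{1/2}\le\rho$.

The boundedness of $Y_k\ge0$ and Lemma 2.3 also give $\mathcal R_k=O(\rho^{2k})$. By (2.1), it follows that $E_kA_++A_+^TE_k=O(\rho^{2k})$.

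Fix a feedback $K^0$ for which $A_+-BK^0$ is stable. Its Lyapunov operator is invertible, so every Hermitian $U$ satisfies

$$\|U\|\le c\big(\|UA_++A_+^TU\|+\|B^TU\|\big).$$

Taking $U=E_k$ gives $E_k=O(\rho^k)$. Taking $U=\rho^{-k}E_k-V$ then gives (1.3). □

## 3. Newton's method with full steps

By Theorem 2.4, the ordinary Newton iteration cannot converge faster than $2^{-k/p}$. We now show that this rate is attained for every critical equation.

**Theorem 3.1.** *Let (1.1) be critical and let $t=1$. There is an admissible $X_0$ for which*

$$X_k-X_+=2^{-k/p}\big(V+O(\theta^k)\big),\qquad V\ne0,\quad0<\theta<1.$$

*Proof.* We rescale the iteration so that it extends analytically to a limiting problem with a fixed point. We then construct a sequence converging to that point.

Use the coordinates (2.9) and the fixed points of Lemma 2.5 for $t=1$. Put $m=2\cdot n!$ and $\gamma=2^{-1/m}$. For $0<\epsilon<1$, define

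$$r_j=\epsilon^{m/d_j},\qquad y_{j,l}=r_j^{d_j+1-l}x_{j,l},\qquad w_{jj'}=\begin{cases}1/\max(r_j,r_{j'}),&\omega_j=\omega_{j'},\\ 1/\epsilon,&\omega_j\ne\omega_{j'}.\end{cases}$$

For a Hermitian block matrix $Z$, let $E(Z,\epsilon)$ be the form $\sum w_{jj'}y_j^*Z_{jj'}y_{j'}$. Its kernel contains the stable subspace.

On chain $j$, the matrices $A_+$ and $B$ become $i\omega_j+r_jN_{d_j}$ and $r_j\beta_j(\epsilon)$. Here $\beta_j$ is a polynomial with $\beta_j(0)=e_{d_j}b_j$. The block columns of $B^TE(Z,\epsilon)$ are

$$K_{j'}(Z)=\sum_jr_jw_{jj'}\,\beta_j(\epsilon)^*Z_{jj'}.$$

By (2.1), a Newton step from $E$ to $E'$ is the equation

$$E'DE+EDE'-E'A_+-A_+^TE'=EDE. \tag{3.1}$$

For $E=E(Z,\epsilon)$ and $E'=E(Z',\epsilon)$, its $(j,j')$ block is

$$\begin{aligned}&K_j(Z')^*K_{j'}(Z)+K_j(Z)^*K_{j'}(Z')-K_j(Z)^*K_{j'}(Z)\\&\qquad=w_{jj'}\big(i(\omega_{j'}-\omega_j)Z'_{jj'}+r_{j'}Z'_{jj'}N_{d_{j'}}+r_jN_{d_j}^TZ'_{jj'}\big).\end{aligned}$$

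Multiply the blocks with $\omega_j\ne\omega_{j'}$ by $\epsilon$. We obtain a square linear system for $Z'$ whose coefficients are polynomials in $\epsilon$ and the entries of $Z$.

Evaluate this system at $\epsilon=0$ and $Z=P:=\bigoplus_jP_{d_j}$. For different frequencies it says that $Z'_{jj'}=0$. For equal frequencies, orthonormality reduces it to

$$-\kappa_{jj'}A_j^TZ'_{jj'}-\kappa_{j'j}Z'_{jj'}A_{j'}=\delta_{jj'}\,a^{(d_j)T}a^{(d_j)}.$$

Here $A_j=N_{d_j}-e_{d_j}a^{(d_j)}$ is stable, and $\kappa_{jj'}$ equals 1 if $d_j\ge d_{j'}$ and 0 otherwise. The system is therefore nonsingular, with solution $Z'=\bigoplus_j(P_{d_j}-H_{d_j})$.

Replacing $\epsilon$ by $\gamma\epsilon$ multiplies $r_j$ by $\rho_{d_j}$. Hence $E(Z',\epsilon)=E(Z'',\gamma\epsilon)$, where $Z''$ is a fixed entrywise rescaling of $Z'$. This defines a real analytic map $Z''=\mathcal F(Z,\epsilon)$ near $(P,0)$. By (2.6), $\mathcal F(P,0)=P$.

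The matrices $Z$ for which $E(Z,\epsilon)$ is real form a real linear space that is independent of $\epsilon$ and contains $P$. By uniqueness, $\mathcal F$ preserves this space, and we work within it.

Let $T=\partial_Z\mathcal F(P,0)$. Choose $\theta\in(\gamma,1)$ different from the moduli of the eigenvalues of $T$. Consider the Banach space of sequences $(U_k)_{k\ge0}$ with norm $\sup_k\theta^{-k}\|U_k\|$. On this space, $(U_k)\mapsto(U_{k+1}-TU_k)$ has a bounded right inverse: sum forward on the spectral subspace inside the circle of radius $\theta$, and backward from infinity on the one outside it.

For small $\epsilon>0$, the implicit function theorem now gives a sequence with

$$Z_{k+1}=\mathcal F(Z_k,\gamma^k\epsilon),\qquad Z_k=P+O(\theta^k).$$

Put $E_k=E(Z_k,\gamma^k\epsilon)$ and $X_k=X_++E_k$. Successive terms satisfy (3.1), so $\mathcal R(X_k)\ge0$ for $k\ge1$.

We must check that $X_k$ is stabilizing for large $k$. We have $w_{jj'}\sqrt{r_jr_{j'}}\le1$, with equality for $j=j'$. Hence the critical block $E_c$ of $E_k$ is positive definite for large $k$. The closed-loop matrix is block triangular. Its diagonal blocks are the stable part of $A_+$ and $M=A_c-B_cB_c^*E_c$, where $A_c,B_c$ are the critical parts of $A_+,B$. By (2.1),

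$$-(E_cM+M^*E_c)\ge E_cB_cB_c^*E_c.$$

Suppose that $Mx=\mu x$ with $x\ne0$ and $\operatorname{Re}\mu\ge0$. Then $\operatorname{Re}\mu=0$, $B_c^*E_cx=0$ and $(E_cM+M^*E_c)x=0$. Thus $E_cx$ is an eigenvector of $A_c^*$ annihilated by $B_c^*$. This contradicts stabilizability.

Finally, consider the entries of $E(Z,\epsilon)$ in the coordinates $x$. The lowest power of $\epsilon$ in their weights is $\epsilon^{m/p}$. It occurs exactly between last coordinates of chains of length $p$ with equal frequency. Hence $E_k=2^{-k/p}(V+O(\theta^k))$, where

$$x^*Vx=\epsilon^{m/p}(P_p)_{pp}\sum_{d_j=p}|x_{j,p}|^2.$$

Discarding finitely many terms completes the proof. □

## 4. A modified step, and two examples

The expansion (1.3) determines the step that replaces the double step of [6].

**Corollary 4.1.** *For the sequences in Theorems 2.6 and 3.1,*

$$\Big\|X_k-\frac t{1-\rho}\Delta_k-X_+\Big\|=O\big(\theta^k\|X_k-X_+\|\big).$$

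*No other fixed multiple of $\Delta_k$ gives an error $o(\|X_k-X_+\|)$. Moreover, $\|\Delta_{k+1}\|/\|\Delta_k\|\to\rho$.*

*Proof.* We have $t\Delta_k=E_k-E_{k+1}=(1-\rho)\rho^k(V+O(\theta^k))$. All three assertions follow. □

The factor $t/(1-\rho)$ equals 2 when $p=1$. It tends to $2p$ as $t\to0$, in agreement with the fractional power expansions used in path following [11]. The last assertion allows $p$ to be identified from the iterates.

**Example 4.2.** Let $A=N_3$, $B=e_3$, $C=0$, $t=1$ and $\rho=2^{-1/3}$. Suppose that $A_X$ is stable, with characteristic polynomial $s^3+as^2+bs+c$. By (2.3), the coefficients after one step are determined by

$$2aa'-2b'=a^2,\qquad2bb'-2a'c=b^2-ac,\qquad c'=c/2.$$

For $a=1$, $b=\rho(2\rho-1)$ and $c=(1-\rho)b$, the polynomial is stable and $(a',b',c')=(\rho a,\rho^2b,\rho^3c)$. Each step therefore multiplies all three closed-loop eigenvalues by exactly $2^{-1/3}$.

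**Example 4.3.** The formula for $\rho$ can fail for longer steps. Let $A=N_2$, $B=e_2$ and $C=0$, and allow Hermitian matrices. Replacing complex entries by their real $2\times2$ representations turns this into a real equation of order 4 with $X_+=0$ and $p=2$. We have

$$X=\begin{pmatrix}x&\bar c\\c&a\end{pmatrix},\qquad \mathcal R(X)=\begin{pmatrix}|c|^2&a\bar c-x\\ac-x&a^2-2\operatorname{Re}c\end{pmatrix}.$$

Substitution shows that

$$a_k=4\cdot2^{-k},\qquad c_k=\big(6+(-1)^k2\sqrt3\,i\big)4^{-k},\qquad x_k=\tfrac{96}7\,8^{-k}$$

satisfies $\mathcal R'_{X_k}(X_{k+1}-X_k)=-\frac74\mathcal R(X_k)$. Every $X_k$ is stabilizing, because $a_k>0$ and $a_k^2\operatorname{Re}c_k>(\operatorname{Im}c_k)^2$. Thus (1.2) with $t=7/4$ converges with ratio $\frac12$, whereas $(1-t/2)^{1/2}=8^{-1/2}$. The scaling symmetry of a Jordan block does not by itself determine the ratio.

## Appendix

*Proof of Lemma 2.7.* Differentiate along the segment from $q$ to $q'$. The matrix $S=L^{-*}\dot qL^{-1}$ has norm at most $\eta$. Also $\dot LL^{-1}+(\dot LL^{-1})^*=S$. Since $\dot LL^{-1}$ is block upper triangular, its off-diagonal blocks have norm at most $\eta$.

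Put $Q=L_\alpha^2$, so that $Q^{-1/2}\dot QQ^{-1/2}=S_{\alpha\alpha}$. The remaining nonzero blocks of $\dot\Sigma\Sigma^{-1}$ have the form $(Q^\tau)^{\cdot}\,Q^{-\tau}$ with $0<\tau\le\frac12$. In an orthonormal eigenbasis of $Q$, their entries are those of $S_{\alpha\alpha}$ multiplied by

$$\frac{\mu_1^\tau-\mu_2^\tau}{\mu_1-\mu_2}\,\mu_1^{1/2}\mu_2^{1/2-\tau},$$

where $\mu_1,\mu_2$ are eigenvalues of $Q$. The divided difference is at most $\max(\mu_1,\mu_2)^{\tau-1}$, so these multipliers lie in $[0,1]$. Therefore $\|\dot\Sigma\Sigma^{-1}\|\le c_n\eta$, and integration proves the lemma. □

We now assume the hypotheses of Lemma 2.8. For a pair $(x,u)$, put $y=\Sigma_kx_c$ and $\nu=|y|+|u|$. Equations (2.9) become

$$i(\omega-\Omega)\Lambda^{-1}y=Ny+\beta u+\mathcal W(y,u). \tag{A.1}$$

Here $\Omega$ acts as $\omega_j$ on chain $j$, and $\Lambda$ acts as $r_\alpha$ on each $y_{\alpha,l}$. Also $N=\bigoplus_jN_{d_j}$ and $(\beta u)_j=e_{d_j}b_ju$.

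The linear map $\mathcal W$ does not depend on $\omega$. It contains the terms $r_\alpha^{d-l}b_{\alpha,l}u$ for $l<d$. For $l=1$ it also contains

$$r_\alpha^{-1}L_{\alpha\alpha'}\big(r_{\alpha'}^{1-d'}y_{\alpha',2}+b_{\alpha',1}u\big),$$

where $\alpha'$ has the same frequency and length $d'<d$. The term with $y_{\alpha',2}$ is absent if $d'=1$.

Put $\ell=\lambda^{k/2}$ and $\chi=(1+16n^2t^2)^{k/2}$. By (2.4), $\|L\|=O(\ell\chi)$ and $\|L^{-1}\|=O(1/\ell)$. Thus $\|r_\alpha\|=O((\ell\chi)^{1/d})$ and $\|r_\alpha^{-1}\|=O(\ell^{-1/d})$. The coefficients in the last display are consequently $O(\chi\ell^{1/d'-1/d})$. Since $t\le1/(32n^4)$, we obtain

$$\|\Lambda\|+\|\mathcal W\|=O(\chi\ell^{1/n^2})=O(e^{-tk/(4n^2)}).$$

Take $\epsilon=\epsilon_k=c\,e^{-tk/(4n^2)}$, with $c$ large enough for the following three conditions to hold.

1. $\|\mathcal W\|\le\epsilon$.
2. $\|\Lambda\|\le\frac\epsilon2|\omega_j-\omega_{j'}|$ whenever $\omega_j\ne\omega_{j'}$.
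3. For every pair,

$$|B^TE_kx-K_ky|+|B^T\Delta_kx-G_ky|+\big|(x^*\mathcal R_kx)^{1/2}-(y^*Y_ky)^{1/2}\big|\le\epsilon|u|. \tag{A.2}$$

The third condition follows from Lemma 2.3, because $|x_s|\le c|u|$ at all frequencies.

For a pair at frequency $\omega$, choose a nearest critical frequency $\omega_0$. Then (A.1) gives

$$|y_j|\le c_n\epsilon\nu\qquad\text{whenever }\omega_j\ne\omega_0. \tag{A.3}$$

For each fixed $k$ we may make a unitary change of the coordinates $y$ within each type, the same for all $l$, so that $\Lambda$ is a scalar $r_j$ on each chain. This preserves the orthonormality of the $b_j$, the forms of $W,\hat K,\hat G$, and all the estimates above. We take $k$ large, so that $\epsilon$ is small.

**Lemma A.1.** *If a matrix $M$ satisfies $|My|\le\mu\nu$ for all pairs, then $\|M\|\le c_n\mu$.*

*Proof.* Fix a chain $j$ and $\tau\in\{1,\dots,d_j\}$. Take $\omega=\omega_j+\tau r_j$, and put

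$$\mathcal L(y,u)=i(\omega-\Omega)\Lambda^{-1}y-Ny-\beta u.$$

This map has a right inverse $\mathcal L^+$ of norm at most $c_n$. Indeed, $(z-N_d\ \ {-e_d})$ has right inverses bounded uniformly for $z\in i\mathbb R$. Use them on the chains of frequency $\omega_j$, whose scalar inputs can be prescribed independently by orthonormality. On the other chains $|z|\ge1/\epsilon$, so $z-N_d$ has an inverse of norm $O_n(\epsilon)$.

Let $y^0$ equal $(1,i\tau,\dots,(i\tau)^{d_j-1})^T$ on chain $j$ and zero elsewhere. Let $u^0=(i\tau)^{d_j}b_j^*$. Changing $y^0$ by $O_n(\epsilon)$ on the chains of other frequencies gives an element of $\operatorname{Ker}\mathcal L$. Applying $(I-\mathcal L^+\mathcal W)^{-1}$ to this element gives a solution of (A.1) within $O_n(\epsilon)$ of $(y^0,u^0)$.

Every solution of (A.1) extends to a pair. Hence $|My^0|\le c_n(\mu+\epsilon\|M\|)$. As $j$ and $\tau$ vary, the Vandermonde vectors $y^0$ form a basis with condition number at most $c_n$. The lemma follows for small $\epsilon$. □

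Define $\hat Fx=\hat K\Sigma_kx_c$, and put $\hat v=u+\hat Fx$.

**Lemma A.2.** *The matrix $A_+-B\hat F$ is stable. For every pair, $\nu\le c_n|\hat v|$ and*

$$|\hat v|^2=|u|^2+y^*Wy+O_n(\epsilon\nu^2),\qquad2\operatorname{Re}\hat v^*\hat Gy=y^*Wy+O_n(\epsilon\nu^2). \tag{A.4}$$

*Proof.* Put $A_j=N_{d_j}-e_{d_j}a^{(d_j)}$. Since the sets $\mathcal K_d^0$ are compact, the matrices $P_d,H_d$ are bounded by $c_n$, uniformly in $t$. So are the resolvents of the $A_j$ on the imaginary axis.

For a chain of frequency $\omega_0$, (A.1), (A.3) and orthonormality give

$$\big(i(\omega-\omega_0)/r_j-A_j\big)y_j=e_{d_j}b_j\hat v+O_n(\epsilon\nu).$$

Together with (A.3) and $u=\hat v-\hat Ky$, this gives $\nu\le c_n(|\hat v|+\epsilon\nu)$. Hence $\nu\le c_n|\hat v|$.

In particular, the critical diagonal block of the block triangular matrix $A_+-B\hat F$ has no imaginary eigenvalue. The argument used only conditions 1 and 2. It therefore remains valid as $\mathcal W$ is deformed linearly to zero and $\Lambda$ to $\delta I$, for any sufficiently small $\delta>0$. At the end of the deformation the block is $i\Omega+\delta(N-\beta\hat K)$. As $\delta\to0$, its eigenvalues are $i\omega_j+\delta(\mu+o(1))$, with $\mu$ an eigenvalue of $A_j$. This proves stability.

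The matrix $P=\bigoplus_jP_{d_j}$ commutes with $\Omega$ and $\Lambda$. Multiply (A.1) by $y^*P$, take twice the real part, and use (2.5). This gives

$$\sum_j|a^{(d_j)}y_j|^2-y^*Wy+2\operatorname{Re}u^*\hat Ky=O_n(\epsilon\nu^2).$$

By (A.3) and orthonormality, the sum is $|\hat Ky|^2+O_n(\epsilon\nu^2)$. This proves the first identity in (A.4).

Repeat the calculation with $\bigoplus_jH_{d_j}$ in place of $P$, using $H_{d_j}A_j+A_j^TH_{d_j}=-W_{d_j}$. It gives

$$2\operatorname{Re}\sum_j\overline{a^{(d_j)}y_j}\;g^{(d_j)}y_j-y^*Wy+2\operatorname{Re}u^*\hat Gy=O_n(\epsilon\nu^2).$$

This sum is $(\hat Ky)^*\hat Gy+O_n(\epsilon\nu^2)$, which proves the second identity. □

*Proof of Lemma 2.8.* We omit the index $k$. Since $Y\ge0$,

$$\|Y\|\le\operatorname{tr}Y=\operatorname{tr}[Y]\le c_n(1+z).$$

By (2.3) and (A.2), $|Ky|+|Gy|\le c_n(1+z)^{1/2}\nu$ for all pairs. Lemma A.1 gives

$$\|K\|^2+\|G\|^2\le c_n(1+z). \tag{A.5}$$

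This proves the assertion whenever $z$ exceeds a positive constant depending only on $n$. We may therefore assume that $\eta=z+\epsilon$ is small.

By (A.2) and (A.3), $x^*\mathcal R(X)x=y^*Wy+O_n(\eta\nu^2)$. Put $v=u+B^TEx$. Comparing (2.3) with (A.4) gives

$$|v|^2=(1+O_n(\eta))|\hat v|^2. \tag{A.6}$$

We have $v=M(i\omega)\hat v$, where

$$\begin{aligned}M(s)&=I+(B^TE-\hat F)(s-A_++B\hat F)^{-1}B,\\ M(s)^{-1}&=I-(B^TE-\hat F)(s-A_X)^{-1}B.\end{aligned}$$

Both functions are stable, and every $\hat v$ occurs at every frequency. By (A.6),

$$M-M^{-*}=M^{-*}(M^*M-I)=O_n(\eta)$$

on the imaginary axis. Theorem 1.3, with $F=M-I$ and $F_1=I-M^{-1}$, gives $\|M-I\|_\infty=O_n(\eta)$. Thus $|v-\hat v|\le c_n\eta\nu$. By (A.2) and Lemma A.1, $\|K-\hat K\|\le c_n\eta$.

The second identities in (2.3) and (A.4) now give

$$2\operatorname{Re}v^*\big(B^T\Delta x-\hat Gy\big)=O_n(\eta|v|^2).$$

Since $x=(i\omega-A_X)^{-1}Bv$, the vector in parentheses is $F(i\omega)v$ for a stable, strictly proper $F$ of degree at most $n$. Hence $\|F+F^*\|_\infty=O_n(\eta)$, and Theorem 1.3 gives $\|F\|_\infty=O_n(\eta)$. Using (A.2) and Lemma A.1 once more, we obtain $\|G-\hat G\|\le c_n\eta$. With (A.5), this completes the proof. □
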